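\documentclass[10pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cl}{\mathsf{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[The best geometric bound along shortest paths]{The best geometric bound along shortest paths for the Gibbs sampler of the Ising model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how small the constant $\kappa$ of Diaconis and Stroock $(1991)$ can be made for the Gibbs sampler of the Ising model on $\{1,\dots,n\}^d$, $d\geq2$, with free boundary condition and no field, when each pair of configurations is joined by one shortest path. If the sites are updated in a fixed order, as in Franke and Helali $(2018)$, then $\kappa$ is exponential in $n^{d-1}$ at every finite temperature. We let the order depend on the pair. Above the critical temperature the best $\kappa$ is then of order $n^{2d}$, the smallest order possible for any paths. At every fixed temperature it equals the relaxation time up to a factor $e^{o(n^{d-1})}$. In dimension two it is at most $n^{O(\log n)}$ at the critical temperature, and below this temperature its exponential rate is the surface tension.
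\end{abstract}
\maketitle

\section*{Introduction}
The Ising model is a standard test for methods which bound the convergence rate of a Markov chain. Let $d\geq2$, $n\geq 2$, $\Lambda=\{1,\dots,n\}^d$ and $N=n^d$. A pair $uv$ of nearest neighbors in $\Lambda$ is called a \emph{bond}. At temperature $T\in(0,\infty)$, and with $J=1/T$, the model with free boundary condition is the distribution
$$\pi(x)=\frac1{Z_T}\exp\Big\{J\sum_{uv}x_ux_v\Big\},\qquad x\in\chi=\{-1,1\}^\Lambda .$$
We write $T_c$ for the critical temperature in dimension $d$, and $x^S$ for the configuration $x$ flipped on $S\subset\Lambda$. The Gibbs sampler $P$ resamples a uniformly chosen site, so that
$$P(z,z^v)=\frac1N\,\frac{\pi(z^v)}{\pi(z)+\pi(z^v)} .$$
Its \emph{edges} are the transitions $e=(z,z^v)$, with weights $Q(e)=\pi(z)P(z,z^v)$. Let $\beta_1$ be its second largest eigenvalue and $t_n=(1-\beta_1)^{-1}$ its relaxation time. Our subject is the following inequality (see \cite{DS}).

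\begin{theo}[Diaconis and Stroock 1991]\label{th:DS}
Let $\Gamma$ contain, for each pair $x,y\in\chi$, one path $\gamma_{xy}$ from $x$ to $y$ without repeated edges. Then
$$t_n\leq\kappa(\Gamma):=\max_e\;Q(e)^{-1}\sum_{\gamma_{xy}\ni e}|\gamma_{xy}|\,\pi(x)\pi(y).$$
\end{theo}

Shiu and Chen (see \cite{SC}) applied this theorem in dimension one. They flipped the differing sites from left to right and obtained a polynomial bound, which Helali extended to more than two states (see \cite{He}). Franke and Helali (see \cite{FH}) recommend shortest paths, use the lexicographic order in dimension two, and arrive at
\begin{equation}\label{eq:FH}
\kappa\leq n^4\exp\{\tfrac2T(2n+1)\}.
\end{equation}
This is exponential even at temperatures where the sampler is fast. It is natural to ask what causes the loss. It could be Theorem \ref{th:DS} itself, the restriction to shortest paths, or only the order of the flips. We therefore study
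$$\kappa_n=\min\{\kappa(\Gamma):\ \text{every }\gamma_{xy}\text{ is a shortest path}\}.$$
On the exponential scale, we find that the order of the flips accounts for the whole loss, at every temperature and in every dimension $d\geq2$.

In the first section we show that no fixed order is good, describe the tools for choosing an order which depends on the pair, and state the bounds on $\kappa_n$ (Theorems \ref{th:high}, \ref{th:all} and \ref{th:crit}). The second section compares them with the literature and the third lists what remains open. The proofs are collected in the last section.

\section{Main result}
Throughout, $d$ and $T$ are fixed. Positive constants $c,C$ may change from line to line and do not depend on $n$. Distances and diameters refer to the maximum norm. Given all other spins, a spin takes each value with probability at least $a=(1+e^{4dJ})^{-1}$. Hence $a^N\leq\pi(x)\leq(1-a)^N$.

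\subsection{Selection of paths}
Let $D=D(x,y)$ be the set of sites where $x$ and $y$ differ. A shortest path from $x$ to $y$ is the same thing as an ordering of $D$.

\begin{prop}\label{pr:lower}
1) Every family of paths satisfies $\kappa(\Gamma)\geq N^2/4$.\\
2) If all paths flip the differing sites according to one fixed ordering of $\Lambda$, then $\kappa(\Gamma)\geq\exp\{4Ja^2n^{d-1}\}$.
\end{prop}

We first choose the paths at random. Given random paths for some set of pairs, their \emph{edge load} is
$$\rho=\max_{z,v}\;\frac1{\pi(z)}\sum_{x,y}\pi(x)\pi(y)\,\PP\big((z,z^v)\in\gamma_{xy}\big).$$
Their \emph{vertex load} is defined in the same way with the event $z\in\gamma_{xy}$, and is at least $\rho$. A deterministic family of shortest paths for all pairs satisfies
\begin{equation}\label{eq:load}
\kappa(\Gamma)\leq a^{-1}N^2\rho .
\end{equation}
Call a path from $x$ to $y$ \emph{light} if $\pi(x)\pi(y)\leq\pi(z)/N$ for each of its states $z$. For light paths the randomness can be removed.

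\begin{lem}\label{le:round}
Let $N\geq6$. Suppose that random shortest paths for a set of pairs have edge load at most $L$, and that each of them is defined and light with probability at least $1/2$. Then these pairs have deterministic shortest paths with edge load at most $4L+1$.
\end{lem}

The orders are built from the two-replica clusters of Chayes, Machta and Redner (see \cite{CMR}). Let $A(x,y)$ be the set of bonds $uv$ with $x_u=x_v=-y_u=-y_v$. Take $x,y,\xi$ independent, where $x$ and $y$ have law $\pi$ and $\xi$ contains each bond independently with probability $1-e^{-4J}$. Put $\omega=\xi\cap A(x,y)$ and let $\nu$ be the law of the \emph{triple} $(x,y,\omega)$. The \emph{clusters} of the triple are the components of the graph $(D,\omega)$. A cluster is \emph{positive} if $x=1$ on it and \emph{negative} if $x=-1$ on it. We write $\partial S$ for the set of bonds with exactly one end in $S$, and $\lambda=e^{4J}-1$.

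\begin{lem}\label{le:swap}
For every triple and every $S\subset D$,
\begin{equation}\label{eq:swap}
\nu(x,y,\omega)=\lambda^{|\omega\cap\partial S|}\,\nu(x^S,y^S,\omega\setminus\partial S).
\end{equation}
In particular, flipping a union of clusters in both configurations preserves $\nu$. Two sites $u,v$ lie in the same cluster with probability $\frac12\EE_\pi[x_ux_v]$.
\end{lem}

Thus a whole cluster can be flipped at no cost, and the problem is to pass through the states in which a large cluster is partly flipped. One of our two ways of doing so uses the next lemma. A set $G\subset\chi$ is \emph{decreasing} if $z\leq z'$ and $z'\in G$ imply $z\in G$.

\begin{lem}\label{le:desc}
Let $G$ be nonempty and decreasing. There is a Markov chain $X_0,X_1,\dots,X_\theta$ such that $X_0$ has law $\pi$, each step changes one spin from $1$ to $-1$, $X_\theta\in G$, and
$$\PP(\text{the chain visits }z)\leq K_G\,\pi(z)\quad\text{for all }z,\qquad K_G=\frac{CNt_n}{\pi(G)} .$$
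\end{lem}

The last lemma lets us set aside any exponentially rare set of pairs, whatever its structure.

\begin{lem}\label{le:rare}
Fix $c,\eps>0$. For large $n$, every set $\mathcal E\subset\chi^2$ with $\pi\otimes\pi(\mathcal E)\leq e^{-cN}$ has deterministic shortest paths with vertex load at most $\exp\{\eps n^{d-1}\}$.
\end{lem}

\subsection{Geometric bound for the second largest eigenvalue}
In the whole high temperature region, the lower bound in Proposition \ref{pr:lower}, 1) is attained up to a constant.

\begin{theo}\label{th:high}
If $d\geq2$ and $T>T_c$, then
$$\tfrac14\,n^{2d}\leq\kappa_n\leq C\,n^{2d}.$$
\end{theo}

Below $T_c$ the relaxation time is itself exponential in $n^{d-1}$. Shortest paths then recover the correct exponent.

\begin{theo}\label{th:all}
For every $d\geq2$ and every fixed $T\in(0,\infty)$, as $n\to\infty$,
$$t_n\leq\kappa_n\leq t_n\,e^{o(n^{d-1})}.$$
\end{theo}

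At the critical point of the planar model we can say more.

\begin{theo}\label{th:crit}
If $d=2$ and $T=T_c$, then $\kappa_n\leq n^{C\log n}$.
\end{theo}

For $d=2$ and $T<T_c$, Cesi, Guadagni, Martinelli and Schonmann (see \cite{CGMS}) proved that $n^{-1}\log t_n$ converges to the surface tension in an axis direction. By Onsager's formula this is $\frac2T+\log\tanh\frac1T$, an expression which is positive exactly when $T<T_c$. The three theorems therefore give the following.

\begin{cor}\label{co:rate}
For $d=2$ and every $T\in(0,\infty)$,
$$\lim_{n\to\infty}\frac1n\log\kappa_n=\max\Big\{0,\ \frac2T+\log\tanh\frac1T\Big\}.$$
\end{cor}

\subsection{The second largest eigenvalue in absolute value}
The matrix $P$ is an average of orthogonal projections in $L^2(\pi)$, so its eigenvalues are nonnegative. The bound $1-1/\kappa_n$ therefore applies to the second largest eigenvalue in absolute value as well.

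\section{Comparison}
For $d=2$ and $T>T_c$, Theorem \ref{th:high} replaces the exponential factor in \eqref{eq:FH} by a constant. For $T<T_c$, Corollary \ref{co:rate} replaces the rate $4/T$ by a rate smaller than $2/T$, which no family of paths can improve. The cut-width bound of Berger, Kenyon, Mossel and Peres (see \cite{BKMP}) optimizes over fixed orders, so it is subject to Proposition \ref{pr:lower}, 2). We know of no earlier family of shortest paths with $\kappa=e^{o(n^{d-1})}$ at any finite temperature when $d\geq2$.

The closest general results are the converses to the path method due to Sinclair (see \cite{Si}) and Kahale (see \cite{Ka}). In them the mass of a pair is split among many paths, which need not be shortest. Sinclair also shows that one path per pair can be far worse than such a flow. Our theorems keep both restrictions: there is one path per pair, and it never flips a site twice.

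Our results concern the reach of the geometric bound and do not improve the known estimates of $t_n$. For $T>T_c$ one has $t_n=O(N)$ (see \cite{MO}), which is out of reach of Theorem \ref{th:DS} by Proposition \ref{pr:lower}, 1). The proof of Theorem \ref{th:high} uses no information on the dynamics. Theorem \ref{th:all} is a comparison with $t_n$, and Theorem \ref{th:crit} uses the polynomial bound on $t_n$ of Lubetzky and Sly (see \cite{LS}).

Several ingredients are borrowed. Treating the components of a difference one at a time, and encoding a pair by a complementary configuration, goes back to Jerrum and Sinclair (see \cite{JS}). Morris and Sinclair used random orders adapted to the pair for the knapsack problem (see \cite{MS}). Lemma \ref{le:swap} restates the representation of \cite{CMR}; see \cite{EHL} for a recent development of it. Lemma \ref{le:round} is the randomized rounding of Raghavan and Thompson (see \cite{RT}). Lemma \ref{le:desc} decomposes an electrical current into paths, and the proof of Theorem \ref{th:high} uses the ball growing of Awerbuch (see \cite{Aw}).

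\section{Conclusion}
For the Ising model on a box with free boundary condition, neither the use of a single path per pair nor the use of shortest paths costs anything on the scale $e^{n^{d-1}}$, provided that the order of the flips depends on the pair. We do not know whether $\kappa_n$ is polynomial at $T_c$ in dimension two, nor whether $\kappa_n/t_n$ is polynomial below $T_c$.

\section{Proof of the main result}
We use the following known facts. Let $M(x)=\sum_ux_u$ and let $m^*$ be the spontaneous magnetization.

\smallskip\noindent
(F1) If $T>T_c$, the magnetization at the center of a cube of radius $r$ with plus boundary condition is at most $Ce^{-cr}$ (see \cite{ABF,DRT}). By the Griffiths inequalities, $\EE_\pi[x_ux_v]\leq Ce^{-c|u-v|}$. By these inequalities and the monotone coupling, conditioning on spins at distance at least $r$ from $U\subset\Lambda$ changes the law of the spins in $U$ by at most $C|U|e^{-cr}$ in total variation.

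\smallskip\noindent
(F2) For every $T$, every $\eps>0$ and large $n$,
$$\pi\big(M\leq-(m^*+\eps)N\big)\leq e^{-cN},\qquad \pi\big(M\leq-(m^*-\eps)N\big)\geq\tfrac13 .$$
The first bound is the exponential Chebyshev inequality, since $m^*$ is the right derivative of the pressure at zero field. The second follows from symmetry if $m^*=0$, which holds for $T\geq T_c$ (see \cite{ADS}). For $T<T_c$ it holds because $|M|/N\to m^*$ in probability (see \cite{CGMS} for $d=2$ and \cite{Pi,Bo1,Bo2} for $d\geq3$).

\smallskip\noindent
(F3) The pressure at zero field is differentiable in $J$ (see \cite[Corollary 2]{Ra}). Hence there is $s$ such that, for each $\delta>0$ and large $n$, the configurations with $|N^{-1}\log\pi(x)+s|>\delta$ have probability at most $e^{-cN}$. Since $\pi(x)\leq(1-a)^N$, we have $s>0$.

\smallskip\noindent
(F4) Let $d=2$ and $T=T_c$. Then $t_n\leq n^C$ (see \cite{LS}). In the Fortuin--Kasteleyn (FK) representation, a rectangle of bounded aspect ratio has an open crossing with probability at least $c$, for any boundary condition (see \cite[Theorem 1]{DHN}). The infinite volume Gibbs measure is unique, and almost surely it has no infinite connected set of equal spins (see \cite{CNPR}).

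\smallskip
We also need the cost of a cut. For $S\subset\Lambda$ let $z=z_S$ equal $y$ on $S$ and $x$ elsewhere, and let $w$ equal $x$ on $S$ and $y$ elsewhere. For fixed $S$ the map $(x,y)\mapsto(z,w)$ is a bijection. Comparing the energies bond by bond gives
\begin{equation}\label{eq:cut}
\frac{\pi(x)\pi(y)}{\pi(z)\pi(w)}=\exp\Big\{-J\sum_{uu'\in\partial S}(z_u-w_u)(z_{u'}-w_{u'})\Big\}\leq e^{4J|\partial_DS|},
\end{equation}
where $\partial_DS$ consists of the bonds of $\partial S$ with both ends in $D$. This has two consequences. First, an initial segment of the lexicographic order has $|\partial S|\leq dn^{d-1}$, so $t_n\leq\exp\{Cn^{d-1}\}$ by \eqref{eq:load} and Theorem \ref{th:DS}. Second, put $\eps_0=a/(8J)$. Since $\pi(w)\leq e^{-aN}$, for large $n$ a shortest path is light as soon as
\begin{equation}\label{eq:light}
|\partial_DS|\leq\eps_0N\quad\text{at every step, where $S$ is the set already flipped.}
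\end{equation}
In the proofs of the theorems we may assume that $n$ is large.

\subsection{Proof of Proposition \ref{pr:lower}}
Since $\sum_eQ(e)\leq1$, we have
$$\kappa(\Gamma)\geq\sum_{x,y}\pi(x)\pi(y)|\gamma_{xy}|^2\geq(\EE|D|)^2=N^2/4 .$$

For 2), let $S$ consist of the first $\lfloor N/2\rfloor$ sites and let $v$ be the next site. The edge-isoperimetric inequality for the grid gives $|\partial S|\geq n^{d-1}$ (see \cite{BL}). Let $z$ be a checkerboard configuration. The pairs whose path uses $e=(z,z^v)$ correspond to the $w$ with $w_v=-z_v$. In \eqref{eq:cut} the exponent equals $4J$ times the number of bonds of $\partial S$ with $w=-z$ at both ends. Given $w_v=-z_v$, this number has mean at least $a^2|\partial S|$ under $\pi$. As $Q(e)\leq\pi(z)/N$, Jensen's inequality gives $\kappa(\Gamma)\geq\frac N2\exp\{4Ja^2n^{d-1}\}$. \qed

\subsection{Proof of Lemma \ref{le:round}}
Condition each path on being defined and light. This at most doubles the load. Sample the paths independently. The load $Y$ of a given edge is then a sum of independent variables with values in $[0,1/N]$, and $\EE Y\leq2L$. From $e^r\leq1+2r$ on $[0,1]$ we get $\EE e^{NY}\leq e^{4NL}$, so $\PP(Y>4L+1)\leq e^{-N}$. There are $N2^N<e^N$ edges. \qed

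\subsection{Proof of Lemma \ref{le:swap}}
The sum $x+y$ determines $D$ and the spins outside $D$. If $u,v\in D$, then $x_ux_v+y_uy_v$ is $2$ for $uv\in A(x,y)$ and $-2$ otherwise. For all other bonds it is determined by $x+y$. So $\pi(x)\pi(y)=F(x+y)e^{4J|A(x,y)|}$ for some function $F$, and
$$\nu(x,y,\omega)=F(x+y)\,\lambda^{|\omega|}\,\mathbf 1\{\omega\subset A(x,y)\}.$$
Flipping $S\subset D$ in both configurations preserves $x+y$ and does not change $A(x,y)$ outside $\partial S$. This proves \eqref{eq:swap}. Given $x+y$ and $\omega$, the signs of the clusters are independent and uniform. Hence $2\EE_\pi[x_ux_v]=\EE[(x_u-y_u)(x_v-y_v)]$ is four times the probability that $u$ and $v$ lie in the same cluster. \qed

\subsection{Proof of Lemma \ref{le:desc}}
Let $h(z)$ be the mean hitting time of $G$ for the Gibbs sampler started at $z$. By the monotone coupling of the sampler, $h$ is increasing. Since $|P^k(z,z')/\pi(z')-1|\leq a^{-N}\beta_1^k$, there is $k\leq CNt_n$ with $P^k(z,G)\geq\pi(G)/2$ for all $z$. Therefore $\max h\leq2k/\pi(G)$.

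Put $\phi(z,z')=\pi(z)P(z,z')\big(h(z)-h(z')\big)_+$. This flow is carried by edges which lower one spin. Write $\mathrm{in}(z)$ and $\mathrm{out}(z)$ for the total flow into and out of $z$. By reversibility, $\mathrm{in}(z)\leq\pi(z)\max h$, and for $z\notin G$
$$\mathrm{out}(z)-\mathrm{in}(z)=\pi(z)\,(h-Ph)(z)=\pi(z).$$
Let the chain move from $z\notin G$ to $z'$ with probability $\phi(z,z')/\mathrm{out}(z)$, and stop it in $G$. By downward induction on the number of plus spins, it visits $z$ with probability $\pi(z)+\mathrm{in}(z)\leq(1+\max h)\pi(z)$. \qed

\subsection{Proof of Lemma \ref{le:rare}}
Choose an integer $g$ with $12Jd(2/g)^{d-1}\leq\eps/2$. Divide $\Lambda$ into $k=g^d$ boxes $R_1,\dots,R_k$ with sides at most $2n/g$. For $i\leq k$, order number $i$ lists $R_i$ and then $\Lambda\setminus R_i$, each lexicographically. Order number $k+i$ is its reverse. This gives $2k$ candidate paths for each pair. All initial segments $S$ of these orders have $|\partial S|\leq3dn^{d-1}$. Call $S$ \emph{extreme} if $S\subset R_i$ in order $i$, or $\Lambda\setminus S\subset R_i$ in order $k+i$. In that case $|\partial S|\leq3d(2n/g)^{d-1}$. Put $K=2k(N+1)\exp\{\eps n^{d-1}/2\}+1$.

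We claim that for large $n$, and every $B\subset\chi$ with $\pi(B)\leq e^{-cN}$,
\begin{equation}\label{eq:block}
\pi\otimes\pi\big(\text{all $2k$ candidates meet }B\big)\leq K\pi(B).
\end{equation}
By \eqref{eq:cut}, the probability that $z_S\in B$ for some extreme $S$ is at most $(K-1)\pi(B)$. On the rest of the event there are initial segments $S_1,\dots,S_{2k}$ with $R_i\subset S_i$ and $R_i\cap S_{k+i}=\emptyset$ for $i\leq k$, such that $z_{S_j}\in B$ for all $j$. Fix one of the at most $(N+1)^{2k}$ choices of these segments. Let $\tilde\pi$ be the Ising measure without the bonds of $\bigcup_j\partial S_j$. Then $|\log(\tilde\pi/\pi)|\leq Cn^{d-1}$.

Under $\tilde\pi\otimes\tilde\pi$, the restrictions of $x$ and of $y$ to the atoms of the partition generated by the $S_j$ are independent, and each $z_{S_j}$ has law $\tilde\pi$. Every atom lies inside some $S_j$ and outside another. So each of these independent variables enters at most $2k-1$ of the $z_{S_j}$. Finner's inequality (see \cite{Fi}) states that $\EE\prod_jf_j\leq\prod_j\|f_j\|_q$ for nonnegative functions of independent variables, each of which enters at most $q$ of the functions. Therefore
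$$\pi\otimes\pi\big(z_{S_j}\in B\text{ for all }j\big)\leq e^{Cn^{d-1}}\pi(B)^{1+1/(2k-1)} .$$
Since $\pi(B)\leq e^{-cN}$, the sum over the choices is at most $\pi(B)$ for large $n$. This proves \eqref{eq:block}.

Let $\mathcal E$ have mass $p\leq e^{-cN}$ and put $L=4k(N+1)K$. Send the mass $\pi(x)\pi(y)$ along every candidate of every pair in $\mathcal E$. Let $B$ be the set of states $z$ which receive more than $L\pi(z)$. Then $\pi(B)\leq2k(N+1)p/L=p/(2K)$. By \eqref{eq:block}, pairs of $\mathcal E$ of total mass at least $p/2$ have a candidate which avoids $B$. Give each of them such a candidate; the resulting vertex load is at most $L$. Repeat with the remaining pairs. Every pair has mass at least $a^{2N}$, so none is left after $CN$ rounds. Finally $CNL\leq\exp\{\eps n^{d-1}\}$ for large $n$. \qed

\subsection{Proof of Theorem \ref{th:high}}
Large clusters are rare under $\nu$. However, the load at $z$ involves their probability given that one configuration is $z$, and this need not be small. We show that a rare local event is conditionally rare in at least one of the two orientations of the pair. The path is then arranged so that it is that orientation which occurs.

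\smallskip\noindent\emph{Step 1: safe blocks.}
Divide each coordinate range into intervals of length between $\ell$ and $2\ell$. This divides $\Lambda$ into \emph{blocks}. Two blocks are \emph{adjacent} if they are at distance one, so each has fewer than $3^d$ neighbors. There is $C_d\geq 1$ such that at most $C_d^k$ connected sets of $k$ blocks contain a given block or one of its neighbors. Fix $\delta>0$ with
\begin{equation}\label{eq:delta}
8C_d\,(3\delta)^{6^{-d}/4}\leq\tfrac14 .
\end{equation}
The integer $\ell\geq9$ is taken large in terms of $d$, $T$ and $\delta$. Put $m=\lfloor\sqrt\ell\rfloor\leq\ell/3$, and let $\bar b$ be the set of sites within distance $m$ of the block $b$.

Call $b$ \emph{bad} if $\omega$ joins some site of $b$ to a site at distance $m$ from it. This depends only on the bonds inside $\bar b$. By Lemma \ref{le:swap} and (F1), $\nu(b\text{ is bad})\leq C\ell^dm^de^{-cm}\leq\delta^2$. Put $q_b(z)=\nu(b\text{ is bad}\mid x=z)$. This function depends only on the spins in $\bar b$, and $\pi(q_b>\delta)\leq\delta$. Say that $b$ is \emph{safe} for a triple $(z,w,\omega)$ if
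$$q_b(w)>\delta,\qquad\text{or}\qquad b\text{ is bad and }q_b(z)\leq\delta .$$
A bad block is safe for at least one of $(x,y,\omega)$ and $(y,x,\omega)$: for the first if $q_b(x)\leq\delta$, and for the second otherwise.

Now fix the first configuration $z$ arbitrarily. The event that $b$ is safe depends only on $w$ and $\xi$ inside $\bar b$, and has probability at most $2\delta$. By (F1), its probability is at most $3\delta$ given $w$ and $\xi$ at distance at least $\ell/3$ from $\bar b$. If $b,b'$ are distinct and not adjacent, then $\bar b$ and $\bar b'$ are at least that far apart. Any set $W$ of blocks contains at least $2^{-d}|W|$ pairwise nonadjacent blocks. Hence, for every $z$,
\begin{equation}\label{eq:safe}
\sum_{w,\omega}\nu(z,w,\omega)\,\mathbf 1\{\text{all blocks of $W$ are safe}\}\leq(3\delta)^{2^{-d}|W|}\,\pi(z).
\end{equation}

\smallskip\noindent\emph{Step 2: cells and pieces.}
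Everything in this step is a function of $(D,\omega)$, and all choices are made by a fixed rule. A cluster of diameter less than $2m$ is assigned as a whole to the block of its lexicographically first site. Each site of any other cluster is assigned to its own block, which is then bad. The sites assigned to $b$ form the \emph{cell} of $b$. They lie within distance $2m$ of $b$, and this region meets at most $\alpha=2d(4\ell)^d$ bonds. We record two properties.
\begin{itemize}
\item[(i)] A bond of $\omega$ between different cells joins the cells of two adjacent bad blocks.
\item[(ii)] $D\cap\bar b$ is covered by the cells of $b$ and of its neighbors.
\end{itemize}
Mark the bad blocks and their neighbors. A \emph{unit} is a connected component of marked blocks, or a single unmarked block.

Choose $0<\eps\leq9^{-d}/8$ with $\exp\{4J\alpha3^d\eps\}\leq2$. Split each unit into \emph{pieces} $V_1,V_2,\dots$ as follows, writing $I_j=V_1\cup\dots\cup V_j$. Consider the graph formed by the blocks of the unit outside $I_{j-1}$. Pick a block of this graph, adjacent to $I_{j-1}$ if $j>1$. Let $V_j$ be the smallest ball around it, in this graph, whose set $O_j$ of outer neighbors in this graph satisfies $|O_j|\leq\eps|V_j|$. Up to that radius, the ball of radius $r$ has between $(1+\eps)^r$ and $(2r+1)^d$ blocks. So $|V_j|\leq p$ for a constant $p=p(\eps,d)$. Each $I_j$ is connected. If $b\in V_i$ and $b'\in V_{i'}$ are adjacent and $i<i'$, then $b'\in O_i$.

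\smallskip\noindent\emph{Step 3: the path.}
Given $(x,y)$, sample $\omega$ from its conditional law. Call a piece \emph{late} if at least half of its bad blocks are safe for $(x,y,\omega)$, and \emph{early} otherwise. In an early piece at least half of the bad blocks are safe for $(y,x,\omega)$.

Treat the units one after another, in an order determined by $(D,\omega)$. Within a unit, a first pass flips the early pieces in increasing order of their indices. A second pass flips the late pieces in decreasing order. To flip a piece is to flip the sites of its cells in lexicographic order. In either pass, the following holds while $V_j$ is being flipped.
\begin{itemize}
\item[(iii)] A piece $V_i$ with $i<j$ has been flipped if and only if it is early. The pieces with $i>j$ are all flipped or all unflipped.
\end{itemize}
Let $S$ be the set flipped at some step. A bond of $\partial_DS$ meets a cell of the current piece or joins two different cells. In the latter case it is within distance $2m+1$ of the boundary of a block. So $|\partial_DS|\leq\alpha p+C'_d\,mN/\ell$, where $C'_d$ depends only on $d$. We take $\ell$ so large that $C'_d\,m/\ell\leq\eps_0/2$. By \eqref{eq:light}, the path is light for large $n$.

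\smallskip\noindent\emph{Step 4: the load.}
Suppose that the path of $(x,y,\omega)$ uses the edge $(z,z^v)$ while flipping $V_j$. Write
$$z=x^S,\quad w=y^S,\quad\eta=\omega\cap\partial S,\quad\omega'=\omega\setminus\eta,\quad I=I_j,\quad k=|I| .$$
Let $H$ consist of the blocks of $I$ which lie in $V_j\cup O_1\cup\dots\cup O_j$ or are adjacent to this set. Then $|H|\leq3^d(\eps k+p)$. By (i) and (iii), a bond of $\eta$ meets a cell of $V_j$, or joins the cells of adjacent blocks in pieces $V_i$ and $V_{i'}$ with $i<i'$ and $i<j$. In both cases it meets the cell of a block of $H$.

A block of $I\setminus H$ lies in some $V_i$ with $i<j$, and all its marked neighbors lie in the same piece. It is bad or has a bad neighbor, so $I$ contains at least $3^{-d}(k-|H|)$ bad blocks. Let $b\in I\setminus H$ be bad. All its neighbors are marked. By (ii) and (iii), the triple $(z,w,\omega')$ coincides on $\bar b$ with $(x,y,\omega)$ if the piece of $b$ is late, and with $(y,x,\omega)$ if it is early. So the set $W$ of blocks of $I$ which are safe for $(z,w,\omega')$ satisfies
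$$|W|\geq\tfrac12\,3^{-d}(k-|H|)-|H|\geq\tfrac14\,3^{-d}k-2\cdot3^dp .$$

Fix $(z,z^v)$. From $(w,\omega',\eta)$ we recover $D$ and $\omega$, hence the cells, the units, the pieces and the index $j$. To recover $S$, and with it $(x,y)$, it remains to know the pass and which of $V_1,\dots,V_{j-1}$ are early. This leaves at most $2^k$ possibilities. Given $k$, there are at most $C_d^k$ choices of $I$ and at most $2^k$ choices of each of $H$ and $W$. Given $H$, the sum of $\lambda^{|\eta|}$ over the possible $\eta$ is at most $(1+\lambda)^{\alpha|H|}=e^{4J\alpha|H|}$. By \eqref{eq:swap}, \eqref{eq:safe}, \eqref{eq:delta} and the choice of $\eps$, the edge load is at most
$$\sum_{k\geq1}(8C_d)^k\,e^{4J\alpha3^d(\eps k+p)}\,(3\delta)^{2^{-d}(3^{-d}k/4-2\cdot3^dp)}\leq C\sum_{k\geq1}2^{-k}.$$
Lemma \ref{le:round} and \eqref{eq:load} give $\kappa_n\leq CN^2$. The lower bound is Proposition \ref{pr:lower}, 1). \qed

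\subsection{Proof of Theorem \ref{th:all}}\label{se:all}
The lower bound is Theorem \ref{th:DS}. The first two steps below are also used for Theorem \ref{th:crit}.

\smallskip\noindent\emph{Step 1: reduction to one cluster.}
A \emph{rule} assigns to each triple $(x,y,\omega)$ and each positive cluster $\cl$ a random shortest path from $y^{\cl}$ to $y$. The rule is allowed to fail, in which case it returns no path. Its load and its failure mass are
$$L=\max_z\frac1{\pi(z)}\sum_{x,y,\omega}\nu(x,y,\omega)\sum_{\cl}\PP(\text{the path visits }z),\qquad
\sum_{x,y,\omega}\nu(x,y,\omega)\sum_{\cl}\PP(\text{failure}).$$
Extend the rule to negative clusters by reversing all spins.

Given $(x,y)$, sample $\omega$ and list the clusters $\cl_1,\dots,\cl_k$ in the lexicographic order of their first sites. Put $S_i=\cl_{i+1}\cup\dots\cup\cl_k$. The rule, applied to $(x^{S_i},y^{S_i},\omega)$ and $\cl_i$, gives a path from $y^{S_{i-1}}$ to $y^{S_i}$. Together these form a shortest path from $x=y^{S_0}$ to $y$, which we call the \emph{composite path}. The map $(x,y,\omega,\cl_i)\mapsto(x^{S_i},y^{S_i},\omega,\cl_i)$ is an involution, and it preserves $\nu$ by Lemma \ref{le:swap}. So the composite paths have vertex load at most $2L+1$, where the $1$ accounts for the pairs $x=y$. Their total probability of failure is at most twice the failure mass.

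\smallskip\noindent\emph{Step 2: erosion.}
Let $G$ be nonempty and decreasing. Given a triple $(x,y,\omega)$, sample $\xi$ from its conditional law. Independently, run the chain of Lemma \ref{le:desc} from $X_0=x$. Put $\omega_t=\xi\cap A(X_t,y)$. The positive clusters of $(X_t,y,\omega_t)$ are the components of $\xi$ on the set $\{X_t=1,\ y=-1\}$. One step therefore deletes at most one site from one positive cluster, which breaks into at most $2d$ positive clusters. If the initial triple has law $\nu$, the chain is independent of $(y,\xi)$. Hence, for every triple $(x',y',\omega')$,
\begin{equation}\label{eq:occ}
\EE\,\#\{t\leq\theta:\ (X_t,y,\omega_t)=(x',y',\omega')\}\leq K_G\,\nu(x',y',\omega').
\end{equation}
The chain itself may flip sites outside $D$. We use it only to decide in which order the sites of a cluster are flipped.

\smallskip\noindent\emph{Step 3: an order for small sets.}
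Fix $\eps\in(0,1)$ and put $g=\lceil\sqrt\eps\,n\rceil$. For each residue $r$ modulo $g$, cut $\Lambda$ into slabs between the layers $u_1=i$ and $u_1=i+1$, for all $i\equiv r$. Order $\Lambda$ slab by slab, and order each slab lexicographically with the second coordinate most significant. The boundary of an initial segment $\Pi$ consists of bonds in at most two cuts, and of at most $dgn^{d-2}\leq2d\sqrt\eps\,n^{d-1}$ bonds inside one slab. Thus $|\partial\Pi|\leq3dn^{d-1}$.

Let $W\subset\Lambda$ with $|W|\leq3d\eps N$. For some $r$, at most $|W|/g$ bonds with both ends in $W$ lie in the cuts. We call the corresponding order \emph{adapted} to $W$. For each of its initial segments $\Pi$, at most $5d\sqrt\eps\,n^{d-1}$ bonds of $\partial\Pi$ have both ends in $W$.

Let $\mathcal H$ be the family of sets made of at most $5d\sqrt\eps\,n^{d-1}$ bonds of one $\partial\Pi$, for any of the $g$ orders, together with some of the bonds at one site. Writing $\lambda^j=\eps^{-j}(\eps\lambda)^j$ and using the binomial theorem, we get
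\begin{equation}\label{eq:H}
\sum_{\eta\in\mathcal H}\lambda^{|\eta|}\leq n^C\exp\{f(\eps)n^{d-1}\},\qquad f(\eps)=5d\sqrt\eps\log\tfrac1\eps+3d\lambda\eps .
\end{equation}

\smallskip\noindent\emph{Step 4: the rule and its load.}
Let $G=\{M\leq-(m^*-\eps)N\}$. By (F2), $K_G\leq CNt_n$. If $|\cl|<\eps N$, flip $\cl$ in an order adapted to it. Otherwise run the erosion. Let $U_t$ be the union of the positive clusters at time $t$ which lie in $\cl$ and have at least $\eps N$ sites. Then $\cl=U_0\supset U_1\supset\dots\supset U_\theta$. The rule fails if $U_\theta\neq\emptyset$. If it does not fail, the path runs through
$$y^{\cl}=y^{U_0},\ y^{U_1},\ \dots,\ y^{U_\theta}=y ,$$
and flips each set $W_t=U_t\setminus U_{t+1}$ in an order adapted to it. This is possible because $W_t$, if nonempty, consists of the site $u$ lowered by the chain and of at most $2d$ clusters with fewer than $\eps N$ sites.

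Call $S\subset D$ \emph{admissible} for a triple $(x,y,\omega)$ if it meets at most $1/\eps$ clusters and $\omega\cap\partial S\in\mathcal H$. Every state of the path is $y^S$, with $S$ admissible for some $(X_t,y,\omega_t)$. For $|\cl|<\eps N$ this is clear, with $t=0$. Otherwise $S=U_t\setminus(W_t\cap\Pi)$ for an initial segment $\Pi$. A bond of $\omega_t\cap\partial S$ then either joins $U_{t+1}$ to $W_t$, and so contains $u$, or lies in $\partial\Pi$ and has both ends in $W_t$.

Fix $z$, and let $S$ be admissible for $(x,y,\omega)$ with $y^S=z$. The set $\eta=\omega\cap\partial S$ and the triple $(x^S,z,\omega\setminus\eta)$ determine $D$ and $\omega$. The set $S$ is then determined by naming one of its sites in each cluster that it meets. By \eqref{eq:swap},
$$\nu\big(y^S=z\text{ for some admissible }S\big)\leq(N+1)^{1/\eps}\,\pi(z)\sum_{\eta\in\mathcal H}\lambda^{|\eta|}.$$
A triple has at most $N$ clusters, and the law of the erosion does not depend on $\cl$. So \eqref{eq:occ} and \eqref{eq:H} give, for large $n$,
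\begin{equation}\label{eq:L}
L\leq NK_G(N+1)^{1/\eps}\,n^C\exp\{f(\eps)n^{d-1}\}\leq t_n\exp\{2f(\eps)n^{d-1}\}.
\end{equation}

\smallskip\noindent\emph{Step 5: exceptional pairs.}
If the rule fails, the last triple of the erosion has its first configuration in $G$ and has a positive cluster with at least $\eps N$ sites. Flipping this cluster in both configurations preserves $\nu$ and produces a first configuration with $M\leq-(m^*+\eps)N$. This map is at most $N$ to one. By \eqref{eq:occ}, (F2) and $t_n\leq\exp\{Cn^{d-1}\}$, the failure mass is at most
$$N^2K_G\,\pi\big(M\leq-(m^*+\eps)N\big)\leq e^{-cN}.$$

Suppose next that a composite path is not light. Then $\max\{\pi(x),\pi(y)\}>e^{-3sN/4}$, or the path visits a state with $\pi(z)<Ne^{-3sN/2}$. The first event has probability at most $e^{-cN}$ by (F3). So has the second, by (F3) and because the vertex load is at most $2L+1\leq\exp\{Cn^{d-1}\}$.

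Let $\mathcal E$ be the set of pairs whose composite path is undefined or not light with probability more than $1/2$. By Markov's inequality, $\pi\otimes\pi(\mathcal E)\leq e^{-cN}$. Apply Lemma \ref{le:rare} to $\mathcal E$ and Lemma \ref{le:round} to the other pairs. By \eqref{eq:load},
$$\kappa_n\leq a^{-1}N^2\big(8L+5+\exp\{\eps n^{d-1}\}\big).$$
With \eqref{eq:L} and $t_n\geq1$, this gives $\limsup_n n^{1-d}\log(\kappa_n/t_n)\leq2f(\eps)+\eps$. Let $\eps\to0$. \qed

\subsection{Proof of Theorem \ref{th:crit}}
Let $d=2$ and $T=T_c$. Here we apply the erosion recursively.

\smallskip\noindent\emph{Step 1: the decreasing sets.}
Let $R\subset\Lambda$ be a square of diameter $r\geq1$. Let $G_R$ be the event that every connected set of plus sites inside $R$ has diameter at most $r/2$. This event is decreasing, and we claim that $\pi(G_R)\geq c$. For $r<16$ it suffices that all spins in $R$ are $-1$.

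For $r\geq16$, divide $R$ into eight vertical strips of nearly equal width, and likewise into eight horizontal strips. By (F4) and the FKG inequality, all sixteen strips have a lengthwise open FK crossing with probability at least $c$. These crossings lie in one FK cluster, which receives the spin $-1$ with probability $1/2$. A connected set of plus sites in $R$ then cannot traverse the width of any strip. It therefore meets at most two strips of each direction, and its diameter is at most $2\lceil(r+1)/8\rceil\leq r/2$. This proves the claim. With (F4) it gives $K_{G_R}\leq n^C$.

\smallskip\noindent\emph{Step 2: the rule.}
We define a rule which never fails, by induction on the \emph{rank} $|\cl|\diam\cl$. A cluster of rank $0$ is a single site and is flipped directly. For any other positive cluster, choose a square $R\subset\Lambda$ which contains it and has the same diameter, and run the erosion for $G_R$. Let $U_t$ be the positive cluster at time $t$ which lies in $\cl$ and has more than $|\cl|/2$ sites. Put $U_t=\emptyset$ if there is none. Again $\cl=U_0\supset\dots\supset U_\theta$, and the path runs through the states $y^{U_t}$.

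Suppose that the chain lowers a site $u\in U_t$ between times $t$ and $t+1$. We first flip $u$. The set $U_t\setminus\{u\}$ is a union of at most four positive clusters of $(X_{t+1},y,\omega_{t+1})$. We remove those different from $U_{t+1}$ one at a time. To remove $\cl'$ while the union $S$ of the others remains, we apply the rule to $(X_{t+1}^S,y^S,\omega_{t+1})$ and $\cl'$, with fresh randomness. This leads from $y^{S\cup\cl'}$ to $y^S$, and $|\cl'|\leq|\cl|/2$. At the end, if $U_\theta\neq\emptyset$, we apply the rule to $(X_\theta,y,\omega_\theta)$ and $U_\theta$. Since $X_\theta\in G_R$, we have $\diam U_\theta\leq\frac12\diam\cl$. So every recursive call concerns a cluster of at most half the rank.

Let $L_j$ be the load of the rule restricted to clusters of rank less than $2^j$. By Lemma \ref{le:swap}, $L_0\leq2N$. Consider the triples $(X_t^S,y^S,\omega_t)$, where $S$ is a union of at most four clusters at time $t$. Each recursive call is made at such a triple. Each state visited outside the recursive calls is the second configuration of such a triple.

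Fix $R$ and the first site of $\cl$, for which there are at most $N^3$ choices. By \eqref{eq:occ} and Lemma \ref{le:swap}, the expected number of pairs $(t,S)$ which produce a given triple is at most $K_{G_R}(N+1)^4$ times its probability under $\nu$. Therefore
$$L_{j+1}\leq L_0+N^3(N+1)^4\max_RK_{G_R}\,(1+L_j)\leq n^C(1+L_j).$$
All ranks are less than $n^3$. Hence the rule has load at most $n^{C\log n}$, and so have the composite paths of Section \ref{se:all}.

\smallskip\noindent\emph{Step 3: rounding.}
Call a site \emph{deep} in a configuration if a path of equal spins joins it to a site at distance $m$. By (F4) we can fix $m$ so that this has probability less than $\eps_0/7$ in infinite volume. Since the Gibbs measure is unique, the pressure is differentiable in the direction of every local function. The exponential Chebyshev inequality then gives, for large $n$,
\begin{equation}\label{eq:deep}
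\pi\big(\text{at least $\eps_0N/6$ sites are deep}\big)\leq e^{-cN}.
\end{equation}
Let $Y(x,y)$ be the number of sites which are deep in both $x$ and $y$. Every site of a cluster of diameter at least $2m$ is counted in $Y$.

Suppose first that $Y\leq\eps_0N/5$. While the composite path treats $\cl_i$, the flipped set $S$ contains all sites of $D$ which precede the first site of $\cl_i$. Every other site of $S$ is counted in $Y$, or lies in one of the $2m$ consecutive rows starting with the row of that first site. So $|\partial_DS|\leq2n+4(Y+2mn)\leq\eps_0N$ for large $n$, and the path is light by \eqref{eq:light}. Lemma \ref{le:round} applies to these pairs.

If $Y>\eps_0N/5$, use the lexicographic path. Fix an initial segment $S$ and let $w$ be as in \eqref{eq:cut}. For every site outside $2m+1$ rows, $w$ agrees with $x$ or with $y$ on the whole ball of radius $m$ around the site. So $w$ has at least $\eps_0N/6$ deep sites for large $n$. By \eqref{eq:cut} and \eqref{eq:deep}, these paths have vertex load at most $(N+1)e^{8Jn}e^{-cN}\leq1$.

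The resulting deterministic family has edge load at most $n^{C\log n}$, and \eqref{eq:load} finishes the proof. \qed

\end{document}
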